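\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Price of Causality in Robust Monotonic Iterative Learning Control: a Sharp Threshold for Minimum-Phase Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much robust monotonic convergence speed can be lost when an iterative learning control (ILC) law is causal or has limited preview. The plants are uncertain, square, stable and minimum phase. The learning laws are linear, use the previous trial only, have no Q-filter, and may vary along the trial. Suppose that unrestricted non-causal learning achieves the rate $\gamma$ at every trial length. If $\gamma<1/\sqrt2$, a causal law achieves $2\gamma\sqrt{1-\gamma^2}$, and this value is best possible. From $\gamma=1/\sqrt2$ on, the worst-case loss is unbounded. For trial length $N$, preview $d$ and $n=\lceil N/(d+1)\rceil$, the worst-case learning time constant for scalar plants has order $\log^2n$ at the threshold. Above the threshold it has order $n^{(8/\pi)\arcsin\gamma-2}$, up to logarithmic factors, and with two or more channels it is exponential in $n$. For scalar plants, the best non-causal Toeplitz learning matrix is shown to obey the same worst-case estimates as the best causal matrix.
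\end{abstract}

\section{Introduction}

Iterative learning control (ILC) corrects the input of a repeated task with the error recorded in earlier trials \cite{bristow}. Because the whole error record is available, the correction may be non-causal. This freedom is what distinguishes ILC from feedback: the limiting performance of causal time-invariant ILC can be reproduced by a feedback controller \cite{goldsmith,verwoerd}. Causal laws remain attractive, since their frequency-domain convergence bounds hold unchanged on finite trials \cite{norrlof}. It is therefore natural to ask how much a designer gives up by using them.

The usual arguments for non-causal learning concern non-minimum-phase zeros or high relative degree; see the discussion in \cite{krish}. Finite-time analyses and implementations of non-causal laws are given in \cite{krish,ardakani,liu}, and a robust non-causal design in \cite{wijdeven}. For uncertain plants, \cite{harte,owens} relate robust monotonic convergence of particular algorithms to positivity conditions. The existence of a causal filter that makes a scalar family strictly positive real is characterized in \cite{anderson}, but existence alone gives no bound on the learning speed.

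Our starting point is the work of Su \cite{su}, which computes the optimal robust monotonic rate of a learning function with prescribed causal and non-causal orders. Its frequency-domain designs are guaranteed on finite trials when they are causal, and the non-causal case is proposed for further study. That method compares given structures on a given plant. To our knowledge, no earlier result determines how far the best causal, finite-preview or Toeplitz law can be from the best learning matrix.

This work answers that question for square, stable, minimum-phase plants and the update $\mathbf u_{j+1}=\mathbf u_j+\bL\mathbf e_j$. Consider all uncertain plants for which some $\bL$ achieves the rate $\gamma$ at each trial length. Let $\Gamma$ be the worst case, over these plants, of the optimal rate on $N$ samples with $d$ samples of preview. With $\tau=1/(1-\Gamma)$ and $n=\lceil N/(d+1)\rceil\to\infty$, Theorem \ref{thm:main} gives the following.
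\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & one channel & two or more channels\\
\hline
$\gamma<1/\sqrt2$ & $\Gamma\to2\gamma\sqrt{1-\gamma^2}$ & $\Gamma\to2\gamma\sqrt{1-\gamma^2}$\\
\hline
$\gamma=1/\sqrt2$ & $\tau=\Theta(\log^2n)$ & $\tau\to\infty$ (order not determined)\\
\hline
$\gamma>1/\sqrt2$ & $\tau=n^{(8/\pi)\arcsin\gamma-2+o(1)}$ & $\tau=e^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}
Thus uncertainty alone can make non-causal learning indispensable. The upper bounds are constructive, and the lower bounds hold even for time-varying matrices. For causal scalar learning, all three lower bounds come from a second-order plant with one uncertain resonance frequency. Theorem \ref{thm:toep} shows that the first column, with $n=N$, also describes the non-causal Toeplitz matrices over which \cite[time-domain problem]{su} optimizes.

The rest of this section fixes the notation and recalls some classical facts. Section II formulates the problem and gives the time-domain estimates. Section III gives the $z$-domain estimates and the main theorems. Section IV contains examples, and Section V concludes.

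\subsection*{Notation:}
We write $\ii$ for the imaginary unit and $w=z^{-1}$ for the delay variable. The norm $\|\cdot\|$ is the Euclidean or $L^2$ norm, or the induced operator norm. For a matrix, $\He X=(X+X^*)/2$. An integral without limits is over $|w|=1$ with normalized measure, and $\osc$ denotes maximum minus minimum. Throughout,
\[
0<\gamma<1,\qquad \alpha=\arcsin\gamma,\qquad \kappa=\frac{8\alpha}{\pi}-2 .
\]
The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\gamma$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection*{Toeplitz operators and harmonic functions}
A signal $(x_0,x_1,\dots)$ is identified with $\sum x_tw^t$ in the Hardy space $H^2$. Let $\Pi_+$ be the orthogonal projection of $L^2$ onto $H^2$, and $\Pi_-=I-\Pi_+$. For a bounded matrix function $f$, set $\T(f)x=\Pi_+(fx)$, and let $\T_N(f)$ be its section on the times $0,\dots,N-1$. On bounded analytic functions, $\T_N$ is multiplicative and its values are block lower triangular.

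Let $\mathcal K_r(w)=(1-r^2)/|1-rw|^2$ be the Poisson kernel. We use three classical facts \cite{garnett,grenander}.
\begin{itemize}
\item If $f$ is analytic on $|w|\le1$, then $(\mathcal K_r*\re f)(w)=\re f(rw)$ and $(\mathcal K_r*|f|^2)(w)\ge|f(rw)|^2$.
\item (Fej\'er--Riesz) A strictly positive even trigonometric polynomial of degree at most $d$ equals $|A|^2$ for a real polynomial $A$ of degree at most $d$ with no zeros in $|w|\le1$.
\item (Schwarz--Pick for a strip) If $F$ is analytic and $|\im F|\le\theta$ in $|w|<1$, then $|F'(w)|\le 4\theta/(\pi(1-|w|^2))$.
\end{itemize}

\section{Time-domain results with uncertain plant}

Consider the uncertain plant
\[
P(w,\lambda)=p_1(\lambda)+p_2(\lambda)w+p_3(\lambda)w^2+\cdots,\qquad\lambda\in\Lambda,
\]
with real $m\times m$ Markov parameters and compact $\Lambda$. The one-step delay is absorbed in the indexing of the output. We call $P$ \emph{admissible} if it is rational in $w$, and is jointly continuous and invertible on $\{|w|\le1\}\times\Lambda$. In particular, each member is stable and minimum phase.

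With $\bP(\lambda)=\T_N(P(\cdot,\lambda))$, the lifted system and the learning law are
\[
\mathbf y_j=\bP(\lambda)\mathbf u_j+\mathbf d,\qquad
\mathbf e_j=\mathbf y_d-\mathbf y_j,\qquad
\mathbf u_{j+1}=\mathbf u_j+\bL\mathbf e_j .
\]
This is the law of \cite{su} with $Q=1$, the choice needed for zero limiting error. The error obeys $\mathbf e_{j+1}=(I-\bP(\lambda)\bL)\mathbf e_j$.

\begin{defn}
The \emph{rate} of a real matrix $\bL$ is $\max_\lambda\|I-\bP(\lambda)\bL\|$. The matrix has \emph{preview} $d$ if its $m\times m$ blocks satisfy $\bL_{ik}=0$ for $k>i+d$, and it is \emph{causal} if $d=0$. Let $\gamma_{N,d}(P)$ be the least rate with preview $d$, let $\gamma_N(P)$ be the least rate over all $\bL$, and let $\gamma_\star(P)=\sup_N\gamma_N(P)$.
\end{defn}

\begin{problem}\label{prob}
For $0\le d<N$, determine
\[
\Gamma_m=\sup\{\gamma_{N,d}(P):\ P\text{ admissible, }m\times m,\ \gamma_\star(P)\le\gamma\}
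\quad\text{and}\quad \tau_m=\frac1{1-\Gamma_m}
\]
in terms of $\gamma$ and $n=\lceil N/(d+1)\rceil$.
\end{problem}

\begin{rem}\label{rem:norm}
All optimal rates are at most $1$, as $\bL=0$ shows. If $F(w)$ is admissible and independent of $\lambda$, then $P$ and $PF$ have the same optimal rates. Indeed, $\bL\mapsto\T_N(F)\bL$ is a bijection of the matrices with preview $d$. We may therefore normalize $P(\cdot,\lambda_0)=I$ for any chosen $\lambda_0$.
\end{rem}

The first lemma extracts a frequency response from an arbitrary learning matrix. It is a finite-horizon form of the Berezin transform \cite{berezin}.

\begin{lem}\label{lem:sample}
Suppose $\|P\|,\|P^{-1}\|\le K$ on $\{|w|\le1\}\times\Lambda$. Let $\bL$ have rate $g\le1$, and let $r>0$ satisfy $r^N\le1/2$. There is a matrix function $h$ on $|w|=r$ with $\|h\|\le2K$ and
\begin{equation}\label{eq:sample}
\|I-P(w,\lambda)h(w)\|\le g+3K^2r^N\qquad\forall\lambda\in\Lambda .
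\end{equation}
If $\bL$ is causal, $h$ can be taken to be a real matrix polynomial, and \eqref{eq:sample} holds for all $|w|\le r$.
\end{lem}
\begin{IEEEproof}
For $|w|=r$, let $v_w=c_r(I,wI,\dots,w^{N-1}I)$ with $c_r^2=(1-r^2)/(1-r^{2N})$, so that $v_wv_w^*=I$. Put $h(w)=v_w\bL v_w^*$. Then $\|h\|\le\|\bL\|\le\|\bP^{-1}\|(1+g)\le2K$.

For an input $u$ of length $N$ and $y=\T(P)u$, we have $P(w)v_wu-v_w\bP u=c_r\sum_{t\ge N}y_tw^t$. By the Cauchy--Schwarz inequality,
\[
\|P(w)v_w-v_w\bP\|\le Kr^N(1-r^{2N})^{-1/2}\le\tfrac32Kr^N .
\]
Now \eqref{eq:sample} follows from $I-Ph=v_w(I-\bP\bL)v_w^*-(Pv_w-v_w\bP)\bL v_w^*$. If $\bL$ is causal, then $h(w)=c_r^2\sum_{i\ge k}\bL_{ik}r^{2k}w^{i-k}$ on $|w|=r$. This is a polynomial, and the maximum principle extends \eqref{eq:sample} to the disc.
\end{IEEEproof}

Next we evaluate the benchmark $\gamma_\star$ one frequency at a time. This auxiliary step uses only the standard splitting of a multiplication operator into its Toeplitz and Hankel parts \cite{bottcher}.

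\begin{lem}\label{lem:bench}
For every admissible $P$,
\begin{equation}\label{eq:bench}
\gamma_\star(P)=\sup_{|w|=1}\ \min_{\ell\in\mathbb C^{m\times m}}\ \max_{\lambda\in\Lambda}\|I-P(w,\lambda)\ell\| .
\end{equation}
\end{lem}
\begin{IEEEproof}
``$\ge$'' For $|w|=1$, take $\ell=h(rw)$ from Lemma \ref{lem:sample}. Then
\[
\|I-P(w,\lambda)\ell\|\le\gamma_\star(P)+3K^2r^N+2K\|P(w,\lambda)-P(rw,\lambda)\| .
\]
Let $N\to\infty$ and then $r\to1$.

``$\le$'' We may assume that the right side of \eqref{eq:bench} is less than $1$. Let $g<1$ exceed it. By uniform continuity, there is a piecewise constant $\ell(w)$ with $\|I-P\ell\|\le g$ on the circle for all $\lambda$. Then $f=\ell^{-1}$ is bounded and $\|(f-P)v\|\le g\|fv\|$ pointwise. For $x\in H^2$ we have $\Pi_-(Px)=0$, so
\begin{align*}
\|(\T(f)-\T(P))x\|^2&=\|(f-P)x\|^2-\|\Pi_-(fx)\|^2\\
&\le g^2\|fx\|^2-\|\Pi_-(fx)\|^2\le g^2\|\T(f)x\|^2 .
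\end{align*}
Consequently, for $0\le t\le1$,
\[
\|((1-t)\T(f)+t\T(P))x\|\ge(1-g)\|\T(f)x\|\ge\tfrac{1-g}{1+g}\|\T(P)x\| .
\]
This path of operators is uniformly bounded below and ends at the invertible operator $\T(P)$. Hence $\T(f)$ is invertible, and $\|I-\T(P)\T(f)^{-1}\|\le g$ for all $\lambda$. Let $\bL$ be the section of $\T(f)^{-1}$ on the first $N$ samples. As $\T(P)$ is lower triangular, $I-\bP\bL$ is a section of $I-\T(P)\T(f)^{-1}$ and has norm at most $g$. The entrywise real part of $\bL$ satisfies the same bound.
\end{IEEEproof}

Expanding the squares shows that, for any vectors $x,y$,
\begin{equation}\label{eq:flip}
\|x-y\|\le\gamma\|x\|\iff\|y-(1-\gamma^2)x\|\le\gamma\|y\| .
\end{equation}
Suppose $\|I-G_0\|,\|I-G_1\|\le\gamma$. Applying \eqref{eq:flip} to $y=G_0x$ and $y=G_1x$, with $x=G_0^{-1}v$, we find that $R=G_1G_0^{-1}$ satisfies
\begin{equation}\label{eq:pair}
\|Rv-v\|\le\gamma(\|Rv\|+\|v\|)\qquad\forall v .
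\end{equation}

We now give two upper bounds that hold for any number of channels. Part (a) is a variant of Krein's inequality for operator angles \cite{krein}, applied to the inverse-model law of \cite{harte}. Part (b) uses time-varying gains, whose role in monotonic convergence is known from \cite{moore}.

\begin{lem}\label{lem:upper}
Let $P$ be admissible with $\gamma_\star(P)\le\gamma$.
\begin{enumerate}
\item[(a)] If $\alpha<\pi/4$, then for any $\lambda_0\in\Lambda$ the causal law $\bL=\cos(2\alpha)\bP(\lambda_0)^{-1}$ has rate at most $\sin2\alpha$.
\item[(b)] In all cases, $\gamma_{N,d}(P)\le1-e^{-Cn}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Using an optimal unrestricted matrix in \eqref{eq:pair}, we see that \eqref{eq:pair} holds for $R=\bP(\lambda)\bP(\lambda_0)^{-1}$. Thus $\|Rv-v\|^2\le2\gamma^2(\|Rv\|^2+\|v\|^2)$. With $\eta=1-2\gamma^2=\cos2\alpha>0$, this reads $2\re\langle Rv,v\rangle\ge\eta(\|Rv\|^2+\|v\|^2)$. Therefore $\|v-\eta Rv\|^2\le(1-\eta^2)\|v\|^2$.

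(b) Normalize $P(\cdot,\lambda_0)=I$. By \eqref{eq:pair}, $\|\bP\|\le K:=(1+\gamma)/(1-\gamma)$. Cut the trial into $n$ consecutive segments of length at most $d+1$. Let $\bL_0$ be block diagonal, with an optimal unrestricted matrix on each segment. It has preview $d$ and norm at most $2$. With respect to the segments, $Y=\bP\bL_0$ is block lower triangular, $\|Y\|\le2K$, and $\He Y_{ii}\ge(1-\gamma)I$.

Let $D=\diag(\epsilon^{n-1}I,\dots,\epsilon I,I)$, where $2K\epsilon/(1-\epsilon)=(1-\gamma)/2$. The blocks of $D^{-1}YD$ are $\epsilon^{i-k}Y_{ik}$, so $\He(D^{-1}YD)\ge\frac{1-\gamma}2I$. Hence, for $\eta>0$,
\[
\|(I-\eta YD^2)x\|^2\le\|x\|^2-\big(\eta(1-\gamma)-4K^2\eta^2\big)\|Dx\|^2 .
\]
Take $\eta=(1-\gamma)/(8K^2)$ and $\bL=\eta\bL_0D^2$, and use $\|Dx\|\ge\epsilon^{n}\|x\|$.
\end{IEEEproof}

\section{z-domain results}

\subsection{Scalar learning with limited preview}

For one channel, the exponential bound can be made polynomial. A causal filter corrects just enough of the phase, at the cost of a large variation in gain. A zero-phase filter with preview $d$ then removes part of that variation. The first step follows the idea of prescribing the phase of a multiplier \cite{anderson}, and \eqref{eq:yupper} below is a Helson--Szeg\H{o} type estimate \cite{helson}.

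\begin{lem}\label{lem:design}
Let $m=1$, $\alpha\ge\pi/4$ and $n\ge3$. If $P$ is admissible and $\gamma_\star(P)\le\gamma$, then
\[
\gamma_{N,d}(P)\le1-\frac{c}{n^\kappa\log^2n} .
\]
For $d=0$, a causal Toeplitz matrix achieves this bound.
\end{lem}
\begin{IEEEproof}
Normalize $P(\cdot,\lambda_0)=1$, and set
\[
\delta=\frac{\pi/2-\alpha}{2\log n},\qquad
\theta=2\alpha-\frac\pi2+2\delta\in(0,\alpha],\qquad M=n^{2\theta/\pi}.
\]
Note that $M^2=n^{\kappa+8\delta/\pi}\le e\,n^\kappa$.

\emph{Step 1: phase correction.} By Lemma \ref{lem:bench}, at each $|w|=1$ there is $\ell$ with $|1-P\ell|\le\gamma$ for all $\lambda$. In particular $|1-\ell|\le\gamma$. Hence $|P|\asymp1$, and the principal values $\arg P=\arg(P\ell)-\arg\ell$ lie in an interval of length $2\alpha$ and include $0$. The midpoint of their range is a continuous odd function of frequency, bounded by $\alpha$. A Fej\'er mean of it gives a sine polynomial $\psi=\sum_{t\ge1} a_t\sin t\omega$ with
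\[
|\psi|\le\alpha,\qquad|\arg P-\psi|\le\alpha+\delta\qquad(w=e^{\ii\omega}).
\]
Let $F=-(\theta/\alpha)\sum a_tw^t$ and $h=e^F$. Then $|\im F|\le\theta$ in the disc, so $\re h^{\pm1}\asymp|h|^{\pm1}$ there. On the circle,
\begin{equation}\label{eq:phase}
|\arg(Ph)|\le\alpha+\delta+(1-\theta/\alpha)\alpha=\pi/2-\delta .
\end{equation}
Put $\rho=e^{-1/(d+1)}\le r=e^{-1/N}$. Integrating the Schwarz--Pick bound along a radius, and using the concavity of $\tanh$, gives for $|w|=1$
\begin{equation}\label{eq:growth}
|F(rw)-F(\rho w)|\le\frac{2\theta}\pi\log\frac{\tanh\frac1{2(d+1)}}{\tanh\frac1{2N}}\le\log M .
\end{equation}

\emph{Step 2: gain correction.} The kernel
\[
(1-\rho^2)\Big|\sum_{t=0}^d\rho^tw^t\Big|^2=|1-e^{-1}w^{d+1}|^2\,\mathcal K_\rho(w)\asymp\mathcal K_\rho(w)
\]
is a positive even trigonometric polynomial of degree $d$. Convolve it with $\re h^{-1}$ and with $\re h$, and apply the Fej\'er--Riesz theorem. This gives real polynomials $A,B$ of degree at most $d$, without zeros in $|w|\le1$, such that
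\[
|A(w)|^2\asymp|h(\rho w)|^{-1},\qquad|B(w)|^2\asymp|h(\rho w)|\qquad(|w|=1).
\]

Every polynomial $f$ of degree at most $2N$ satisfies $|f|^2\le e^2\mathcal K_r*|f|^2$ on the circle. To see this, we may assume that $f$ has no zeros in the open disc, since they can be removed without changing $|f|$ on the circle or raising the degree. For $|a|\ge1=|w|$ we have $|rw-a|^2-r|w-a|^2=(1-r)(|a|^2-r)\ge0$. Hence $|f(w)|^2\le r^{-2N}|f(rw)|^2$, which proves the claim. Together with \eqref{eq:growth}, it yields
\[
\int|f|^2|h|^{\pm1}\le C\int(\mathcal K_r*|f|^2)\re h^{\pm1}
=C\int|f|^2\re h^{\pm1}(rw)\le CM\int|f|^2|h(\rho w)|^{\pm1}.
\]
Let $x$ be a polynomial of degree less than $N$. Taking $f=Ax$ and $f=Bx$, and using $|B|\asymp1/|A|$, we obtain
\begin{equation}\label{eq:weights}
\int|Ax|^2|h|\le CM\|x\|^2,\qquad\int|x/A|^2|h|^{-1}\le CM\|x\|^2 .
\end{equation}

\emph{Step 3: the learning matrix.} Let $\bA=\T_N(A)$ and $\bL_0=\T_N(h)\bA\bA^T$. This matrix has preview $d$, and it is Toeplitz when $d=0$. Write $y=\bA^Tx=\Pi_+(\bar Ax)$ and $\|y\|_h^2=\int|y|^2|h|$. The difference $\bar Ax-y$ is orthogonal to $H^2$. Since $hy\in H^2$,
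\[
\cos\alpha\,\|y\|_h^2\le\re\langle hy,y\rangle=\re\langle hy,\bar Ax\rangle\le\|y\|_h\|Ax\|_h ,
\]
and \eqref{eq:weights} gives
\begin{equation}\label{eq:yupper}
\|y\|_h^2\le CM\|x\|^2 .
\end{equation}
Since $x/A\in H^2$, we also have $\|x\|^2=\langle\bar Ax,x/A\rangle=\langle y,x/A\rangle$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give
\begin{equation}\label{eq:ylower}
\|x\|^2\le CM\|y\|_h^2 .
\end{equation}

Scalar lower triangular Toeplitz matrices commute, so $\bP\bL_0=\bA\T_N(Ph)\bA^T$. Thus $\langle\bP\bL_0x,x'\rangle=\int Ph\,y\,\overline{y'}$, where $y'=\bA^Tx'$. By \eqref{eq:phase}, and by \eqref{eq:yupper} applied to $x'$,
\[
\re\langle\bP\bL_0x,x\rangle\ge c_1\delta\|y\|_h^2,\qquad
\|\bP\bL_0x\|^2\le C_1M\|y\|_h^2 ,
\]
where $c_1,C_1$ depend only on $\gamma$. Choose $\bL=\eta\bL_0$ with $\eta=c_1\delta/(C_1M)$. Using \eqref{eq:ylower},
\[
\|(I-\bP\bL)x\|^2\le\|x\|^2-\frac{c_1^2\delta^2}{C_1M}\|y\|_h^2\le\Big(1-\frac{c\delta^2}{M^2}\Big)\|x\|^2 .
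\]
This is the stated bound. Undoing the normalization multiplies $\bL$ on the left by a causal Toeplitz matrix.
\end{IEEEproof}

\subsection{An uncertain resonance}

For small $\zeta>0$, define $a\in(0,\alpha)$ by $\sin a=\gamma/(1+2\zeta)$, and put $b=\tan a$. Let
\begin{equation}\label{eq:p}
p(s)=1+\frac{4\zeta b}{(s+\zeta)^2+1}
=1-\frac{2\ii\zeta b}{s+\zeta-\ii}+\frac{2\ii\zeta b}{s+\zeta+\ii}.
\end{equation}
For $W>0$, consider the second-order plant with uncertain resonance frequency $\sigma$,
\begin{equation}\label{eq:res}
P_{\rm res}(w,\sigma)=p(s/\sigma),\qquad s=\frac{1-w}{1+w},\qquad\sigma\in[\tfrac12e^{-W},e^W].
\end{equation}

Suppose $\re s\ge0$ and $\im s\ge0$. Then $|2\zeta/(s+\zeta-\ii)-1|\le1$, and the last term of \eqref{eq:p} has modulus at most $2\zeta b$. Therefore
\begin{equation}\label{eq:disc}
\Big|1-\frac{p(s)}{1-\ii b}\Big|\le\frac{(1+2\zeta)b}{\sqrt{1+b^2}}=\gamma .
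\end{equation}
The conjugate inequality holds for $\im s\le0$. Hence $P_{\rm res}$ is admissible and $|P_{\rm res}|\asymp1$, uniformly in $\zeta$ and $W$. By Lemma \ref{lem:bench}, $\gamma_\star(P_{\rm res})\le\gamma$.

We use the coordinate $\xi=\log s$ on the rectangle
\[
\mathcal R=\{\xi:\ |\re\xi|\le W,\ 0\le\im\xi\le\pi/2-\zeta^2\}.
\]
On $\mathcal R$ we have $1-|w|^2=4\re s/|1+s|^2\ge e^{-W}\sin(\zeta^2)\ge\zeta^2e^{-W}/2$. So $\mathcal R$ is mapped into the disc $|w|\le r$ with
\begin{equation}\label{eq:r}
r=\exp(-\zeta^2e^{-W}/4).
\end{equation}
The uncertainty provides the following two values.
\begin{enumerate}
\item[(V1)] At every point of $\mathcal R$, some $\sigma$ gives $P_{\rm res}=1+O(\zeta)$.
\item[(V2)] At every point of the top edge, some $\sigma$ gives $P_{\rm res}=e^{-2\ii\alpha}+O(\zeta)$.
\end{enumerate}
For (V1), take $\sigma=|s|/2$, so that $|(s/\sigma+\zeta)^2+1|\ge3$. For (V2), take $\sigma=|s|/(1+\zeta b)$. Then $s/\sigma+\zeta-\ii=\zeta(1+\ii b)+O(\zeta^2)$, and \eqref{eq:p} gives $P_{\rm res}=(1-\ii b)/(1+\ii b)+O(\zeta)=e^{-2\ii a}+O(\zeta)$, where $a=\alpha+O(\zeta)$.

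Property (V2) forces a phase lead over the whole band, and a causal filter must pay for this with a change of gain. We use the following form of Bode's gain--phase relation \cite{bode}. Let $\Phi$ be analytic near $\mathcal R$ and real on the bottom edge. By Cauchy's theorem, the integral of $\im\Phi$ over the top edge equals the integral of $\re\Phi$ over the right edge minus that over the left edge. Hence
\begin{equation}\label{eq:bode}
\osc_{\mathcal R}\re\Phi\ \ge\ \frac{4W}\pi\min_{\rm top}\im\Phi .
\end{equation}

\begin{lem}\label{lem:lower}
Let $n$ be sufficiently large, depending on $\gamma$. Choose $\zeta=1/\log n$ and $e^W=n/(12\log^3n)$. Then
\[
\gamma_{n,0}(P_{\rm res})\ge
\begin{cases}
\sin2\alpha-C/\log n,&\alpha<\pi/4,\\
1-C/\log^2n,&\alpha=\pi/4,\\
1-C(n^{-1}\log^3n)^\kappa,&\alpha>\pi/4 .
\end{cases}
\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:r}, $r^n=n^{-3}$. Lemma \ref{lem:sample} gives a real polynomial $h$ with
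\[
|1-P_{\rm res}h|\le g:=\gamma_{n,0}(P_{\rm res})+Cn^{-3}
\]
on $\mathcal R$, for all $\sigma$. Since $\kappa<2$, it suffices to prove the bounds for $g$. We may assume $g=\sin\beta$ with $0<\beta<\pi/2$.

By (V1), on $\mathcal R$ we have
\[
|\arg h|\le\beta+C\zeta,\qquad\osc\log|h|\le\log\frac{1+g}{1-g}+C\zeta .
\]
In particular, the principal logarithm of $h$ is analytic near $\mathcal R$ and real on the bottom edge. On the top edge, (V2) shows that $P_{\rm res}h$ has an argument equal to $\arg h-2\alpha+O(\zeta)$. For small $\zeta$ this number lies in $(-3\pi/2,\pi/2)$, so it must lie in $[-\beta,\beta]$. Thus $\arg h\ge2\alpha-\beta-C\zeta$ there. Applying \eqref{eq:bode} to $\log h$ gives
\begin{equation}\label{eq:key}
\log\frac{1+g}{1-g}\ge\frac{4W}\pi(2\alpha-\arcsin g)-C\zeta(1+W).
\end{equation}
With our parameters, $W\asymp\log n$ and the last term is bounded.

Let $\alpha<\pi/4$. If $\beta<2\alpha$, the left side of \eqref{eq:key} is at most $C$, so $\beta\ge2\alpha-C/W$. If $\beta\ge2\alpha$, there is nothing to prove.

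Let $\alpha>\pi/4$. Using $\beta<\pi/2$ in \eqref{eq:key} gives $2/(1-g)\ge ce^{\kappa W}$, as required.

Finally, let $\alpha=\pi/4$. Put $\chi=\cos\beta$ and $\Phi=(h-\chi)/(h+\chi)$. Since $|\arg h|\le2\pi/3$ on $\mathcal R$,
\[
\chi|h|\le|h+\chi|^2\le2(\chi^2+|h|^2),\qquad|\Phi|\le\sqrt3 .
\]
The inequality $|1-G|\le g$ is the same as $2\re G\ge\chi^2+|G|^2$. On the top edge we apply it to $G=(-\ii+O(\zeta))h$, and get $2\im h\ge(\chi^2+|h|^2)/2-C\zeta|h|$. Hence, on that edge,
\[
\im\Phi=\frac{2\chi\im h}{|h+\chi|^2}\ge\frac\chi4-C\zeta .
\]
By \eqref{eq:bode}, $\chi\le C/W+C\zeta\le C/\log n$. The claim follows from $1-g\le\chi^2$.
\end{IEEEproof}

\subsection{Multivariable case}

With two channels, the gain can be forced up in one channel and down in the other. A small uncertain misalignment of the outputs then rules this out.

\begin{lem}\label{lem:mimo}
If $\gamma>1/\sqrt2$, there is an admissible $2\times2$ plant $P$, independent of $n$, with $\gamma_\star(P)\le\gamma$ and $\gamma_{n,0}(P)\ge1-e^{-cn}$ for all large $n$.
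\end{lem}
\begin{IEEEproof}
Let $\gamma_0=\sin\alpha_0$ be the midpoint of $1/\sqrt2$ and $\gamma$, and let $\epsilon=(\gamma-\gamma_0)/2$. Build $P_{\rm res}$ with $\gamma_0$ in place of $\gamma$, and set
\[
P=(I+\mu S)\diag(P_{\rm res},P_{\rm res}^{-1}),\qquad
S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mu\in[-\epsilon,\epsilon].
\]
By \eqref{eq:disc} and \eqref{eq:flip}, at each frequency there is a diagonal $\ell$ with $\|I-\diag(P_{\rm res},P_{\rm res}^{-1})\ell\|\le\gamma_0$ for all $\sigma$. Lemma \ref{lem:bench} gives $\gamma_\star(P)\le\gamma_0+\epsilon(1+\gamma_0)\le\gamma$.

Suppose that a real matrix polynomial $h$ satisfies $\|I-Ph\|<1$ on $\mathcal R$ for all $\sigma,\mu$. Put $X=\diag(P_{\rm res},P_{\rm res}^{-1})h$. Taking $\mu=\pm\epsilon$ gives $\He X\pm\epsilon\He(SX)>0$. For Hermitian $U,V$, the inequalities $U\pm V>0$ imply $\|U^{-1/2}VU^{-1/2}\|<1$, and so $|V_{12}|\le\sqrt{U_{11}U_{22}}$. Therefore
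\[
\epsilon\,|X_{22}-\overline{X_{11}}|\le2\sqrt{|X_{11}||X_{22}|}.
\]
Thus $|X_{11}|\asymp|X_{22}|$, and hence $|h_{11}|\asymp|h_{22}|$ on $\mathcal R$, uniformly in $\zeta$ and $W$.

Taking $\mu=0$ gives $|1-P_{\rm res}h_{11}|<1$ and $|1-h_{22}/P_{\rm res}|<1$. As in Lemma \ref{lem:lower}, (V1) shows that $\Phi=\log h_{11}-\log h_{22}$ is analytic near $\mathcal R$ and real on the bottom edge. By (V2), both $\arg h_{11}$ and $-\arg h_{22}$ are at least $2\alpha_0-\pi/2-C\zeta$ on the top edge. Fix $\zeta$ so small that $\im\Phi\ge2\alpha_0-\pi/2>0$ there. Since $|\re\Phi|\le C$, \eqref{eq:bode} bounds $W$ in terms of $\gamma$.

Now fix $W$ above this bound, so that no such $h$ exists. Lemma \ref{lem:sample}, with the fixed radius \eqref{eq:r}, gives $\gamma_{n,0}(P)+Cr^n\ge1$ whenever $r^n\le1/2$.
\end{IEEEproof}

\subsection{The price of causality}

The preceding lemmas combine to answer Problem \ref{prob}.

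\begin{thm}\label{thm:main}
Let $0<\gamma<1$ and $\kappa=\frac8\pi\arcsin\gamma-2$. There are $c,C,n_0>0$, depending only on $\gamma$, such that the following hold whenever $n=\lceil N/(d+1)\rceil\ge n_0$.
\begin{enumerate}
\item[(i)] If $\gamma<1/\sqrt2$, then for every $m\ge1$,
\[
2\gamma\sqrt{1-\gamma^2}-\frac C{\log n}\le\Gamma_m\le2\gamma\sqrt{1-\gamma^2}.
\]
\item[(ii)] If $\gamma=1/\sqrt2$, then $c\log^2n\le\tau_1\le C\log^2n$. For $m\ge2$, $c\log^2n\le\tau_m\le e^{Cn}$.
\item[(iii)] If $\gamma>1/\sqrt2$, then $c\,n^\kappa(\log n)^{-3\kappa}\le\tau_1\le C\,n^\kappa\log^2n$.
\item[(iv)] If $\gamma>1/\sqrt2$ and $m\ge2$, then $e^{cn}\le\tau_m\le e^{Cn}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The upper bounds are Lemmas \ref{lem:upper} and \ref{lem:design}. For the lower bounds, take $P$ from Lemma \ref{lem:lower} or \ref{lem:mimo}, and let $\tilde P(w)=P(w^{d+1})$. By Lemma \ref{lem:bench}, $\gamma_\star(\tilde P)=\gamma_\star(P)$.

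Let $E$ select the $n$ samples at the times $0,d+1,2(d+1),\dots$ below $N$. Then $E\,\T_N(\tilde P)=\T_n(P)E$, so
\[
E(I-\T_N(\tilde P)\bL)E^T=I-\T_n(P)\,E\bL E^T .
\]
If $\bL$ has preview $d$, then $E\bL E^T$ is causal. Hence $\gamma_{N,d}(\tilde P)\ge\gamma_{n,0}(P)$. To add channels, use $\diag(\tilde P,I)$. This leaves $\gamma_\star$ unchanged, and compression to the original channels preserves the lower bound.
\end{IEEEproof}

The time-domain design of \cite{su} allows full preview but requires $\bL$ to be Toeplitz. In the worst case, this restriction cancels the benefit of non-causality.

\begin{thm}\label{thm:toep}
Let $m=1$ and $N\ge2$. Define $\Gamma^{\rm Toep}$ as in Problem \ref{prob}, with $\bL$ ranging over all real $N\times N$ Toeplitz matrices. Then $\Gamma^{\rm Toep}$ is at least the value of $\Gamma_1$ for $d=0$. For $N\ge n_0$, the scalar estimates (i)--(iii) hold for $\Gamma^{\rm Toep}$ and $1/(1-\Gamma^{\rm Toep})$ with $n=N$.
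\end{thm}
\begin{IEEEproof}
The laws of Lemma \ref{lem:upper}(a), and of Lemma \ref{lem:design} with $d=0$, are Toeplitz. It remains to prove the first assertion.

Let $\gamma_\star(P)\le\gamma$. For a positive integer $\nu$, put $F=(1+w^{N-1}/2)^{2\nu}$. Then $PF$ is admissible, and $\gamma_\star(PF)\le\gamma$ by Remark \ref{rem:norm}. Let $\bL$ be an optimal Toeplitz matrix for $PF$, and let $\bL'=\T_N(F)\bL$. For the plant $P$, the matrix $\bL'$ has rate at most $\Gamma^{\rm Toep}\le1$. Hence $\|\bL'\|\le2K$, where $K=\max_\lambda\|\bP(\lambda)^{-1}\|$ is independent of $\nu$.

Index rows and columns by $1,\dots,N$. The matrix $\bL'$ is obtained from $\bL$ by adding $\nu$ times the first row to the last. For $k\ge2$, the Toeplitz property gives
\[
\nu\bL_{1k}=\bL'_{Nk}-\bL_{Nk}=\bL'_{Nk}-\bL'_{N-1,k-1}.
\]
So all entries of $\bL$ above the diagonal, and hence those of $\bL'$, have modulus at most $4K/\nu$. Any limit point of $\bL'$ as $\nu\to\infty$ is therefore causal, and $\gamma_{N,0}(P)\le\Gamma^{\rm Toep}$.
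\end{IEEEproof}

\begin{rem}
The scalar worst-case plants must depend on $n$. For a fixed scalar plant with $\gamma_\star(P)<1$, the filter $h$ in \eqref{eq:phase} gives $\max_\lambda\|1-\eta Ph\|_\infty<1$ for small $\eta>0$, in line with \cite{anderson}. Its causal rate thus stays away from $1$ as $N\to\infty$. Lemma \ref{lem:mimo} shows that this fails with two channels.
\end{rem}

\begin{rem}
The slowdown also appears in the actual number of trials, even if the law changes from trial to trial according to a fixed schedule. Let $\bL_1,\dots,\bL_J$ have preview $d$, and put $E_j=I-\bP\bL_j$. Suppose that $\|E_j\|\le1$ and $\|E_J\cdots E_1\|\le1/2$ for all $\lambda$. For a unit vector $x$, telescoping gives $\sum_j\|x-E_jx\|\ge1/2$. Since $\|x-E_jx\|^2\le2-2\re\langle E_jx,x\rangle$, the mean $\bar E$ of the $E_j$ satisfies $\re\langle\bar Ex,x\rangle\le1-1/(8J^2)$. The matrix $\frac1{2J}\sum\bL_j$, whose error operator is $(I+\bar E)/2$, then has rate at most $1-1/(32J^2)$. Hence
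\[
J\ge\big(32(1-\gamma_{N,d}(P))\big)^{-1/2}.
\]
In the worst case, halving the error monotonically therefore takes polynomially many trials in (iii) and exponentially many in (iv).
\end{rem}

\section{Illustrative examples}

First we evaluate Theorem \ref{thm:main}. For $\gamma=0.1$, $0.3$, $0.5$ and $0.7$, the limiting worst-case causal rates are approximately $0.199$, $0.572$, $0.866$ and $0.9998$. For $\gamma=\sin(3\pi/8)\approx0.924$ we have $\kappa=1$. The unrestricted time constant $1/(1-\gamma)$ is then about $13$, whereas $\tau_1$ is proportional to $N/(d+1)$ up to logarithms.

Our lower bounds approach these limits slowly, through wide frequency uncertainty. Inequality \eqref{eq:key} also applies to a fixed band, since its derivation needs only that $\zeta$ be small. Take $\gamma=0.5$ and $\sigma\in[0.05,10]$, so that $W=\log10$. At $g=0.56$, the left side of \eqref{eq:key} is below $1.27$ and the first term on the right exceeds $1.32$. For small $\zeta$ and large $N$, every causal law therefore has rate above $0.56$, although a non-causal law achieves $0.5$.

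It matters that the single parameter in \eqref{eq:res} does not enter affinely. Let $P=\lambda_1P_1+\lambda_2P_2$ be an admissible scalar plant on the two-vertex simplex, with $\gamma_\star(P)=\gamma<1$. Then $R=P_2/P_1$ omits $(-\infty,0]$ on $|w|\le1$, so its principal square root is analytic. By \eqref{eq:bench} and \eqref{eq:pair}, $|1-R|\le\gamma(1+|R|)$ on the circle. This is equivalent to $2\re\sqrt R\ge\sqrt{1-\gamma^2}\,(1+|R|)$, and hence to
\[
\big|1-\sqrt{1-\gamma^2}\,R^{\pm1/2}\big|\le\gamma .
\]
By convexity, the causal filter $\sqrt{1-\gamma^2}\,P_1^{-1}R^{-1/2}$ achieves the rate $\gamma_\star(P)$ at every trial length. For this plant, causality costs nothing relative to $\gamma_\star$.

\section{Conclusion}

For square, stable, minimum-phase plants and linear learning without a Q-filter, causality can double the angle $\arcsin\gamma$ of the optimal robust monotonic rate, and no more. Once the doubled angle reaches $\pi/2$, the worst-case slowdown is unbounded. Beyond that point it is polynomial in $N/(d+1)$, with an explicit exponent, for one channel, and exponential for several. The logarithmic factors in Theorem \ref{thm:main}(iii) and the order of growth for $m\ge2$ at $\gamma=1/\sqrt2$ remain open. Laws with a Q-filter and nonlinear or adaptive laws are not covered by our results.

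\begin{thebibliography}{99}
\bibitem{bristow} D.~A. Bristow, M.~Tharayil, and A.~G. Alleyne, ``A survey of iterative learning control,'' \emph{IEEE Control Syst. Mag.}, vol.~26, no.~3, 2006.
\bibitem{goldsmith} P.~B. Goldsmith, ``On the equivalence of causal LTI iterative learning control and feedback control,'' \emph{Automatica}, vol.~38, 2002.
\bibitem{verwoerd} M.~Verwoerd, G.~Meinsma, and T.~de Vries, ``On admissible pairs and equivalent feedback---Youla parameterization in iterative learning control,'' \emph{Automatica}, vol.~42, pp.~2079--2089, 2006.
\bibitem{norrlof} M.~Norrl\"of and S.~Gunnarsson, ``Time and frequency domain convergence properties in iterative learning control,'' \emph{Int. J. Control}, vol.~75, 2002.
\bibitem{krish} K.~Krishnamoorthy and T.-C. Tsao, ``Design and implementation of repetitive control based noncausal zero-phase iterative learning control,'' arXiv:1408.2490, 2014.
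\bibitem{ardakani} M.~M. Ghazaei Ardakani, S.~Z. Khong, and B.~Bernhardsson, ``On the convergence of iterative learning control,'' \emph{Automatica}, vol.~78, pp.~266--273, 2017.
\bibitem{liu} S.~Liu, R.~W. Longman, and B.~Panomruttanarug, ``On designing finite time iterative learning control based on steady state frequency response,'' arXiv:2110.02895, 2021.
\bibitem{wijdeven} J.~J.~M. van de Wijdeven, M.~C.~F. Donkers, and O.~H. Bosgra, ``Iterative learning control for uncertain systems: Noncausal finite time interval robust control design,'' \emph{Int. J. Robust Nonlinear Control}, vol.~21, 2011.
\bibitem{harte} T.~J. Harte, J.~H\"at\"onen, and D.~H. Owens, ``Discrete-time inverse model-based iterative learning control: Stability, monotonicity and robustness,'' \emph{Int. J. Control}, vol.~78, 2005.
\bibitem{owens} D.~H. Owens, J.~H\"at\"onen, and S.~Daley, ``Robust monotone gradient-based discrete-time iterative learning control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~19, 2009.
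\bibitem{anderson} B.~D.~O. Anderson, S.~Dasgupta, P.~Khargonekar, F.~J. Kraus, and M.~Mansour, ``Robust strict positive realness: Characterization and construction,'' \emph{IEEE Trans. Circuits Syst.}, vol.~37, no.~7, pp.~869--876, 1990.
\bibitem{su} L.~Su, ``Robust monotonic convergent iterative learning control design: An LMI-based method,'' arXiv:2009.13574, 2020.
\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{grenander} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Univ. of California Press, 1958.
\bibitem{berezin} F.~A. Berezin, ``Covariant and contravariant symbols of operators,'' \emph{Math. USSR-Izv.}, vol.~6, 1972.
\bibitem{bottcher} A.~B\"ottcher and B.~Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer, 1999.
\bibitem{krein} M.~G. Krein, ``Angular localization of the spectrum of a multiplicative integral in a Hilbert space,'' \emph{Funct. Anal. Appl.}, vol.~3, 1969.
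\bibitem{moore} K.~L. Moore, Y.~Chen, and V.~Bahl, ``Monotonically convergent iterative learning control for linear discrete-time systems,'' \emph{Automatica}, vol.~41, 2005.
\bibitem{helson} H.~Helson and G.~Szeg\H{o}, ``A problem in prediction theory,'' \emph{Ann. Mat. Pura Appl.}, vol.~51, 1960.
\bibitem{bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\end{thebibliography}

\end{document}
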